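# Domain-Lifted Sampling up to Isomorphism with Cardinality Constraints and a Tree, Function or Degree Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted first-order samplers produce labelled models, so a structure is weighted by the number of ways to name its elements. Can one instead sample a model *up to isomorphism* in time polynomial in the domain size? We show that this is possible, exactly and in expected polynomial time, for every fixed universal two-variable sentence with arbitrary cardinality constraints. One binary relation may in addition be required to be a tree, a function, or a graph of bounded degree, and counting quantifiers may be used along that relation. If the cardinality constraints concern only unary predicates, the sentence may also use ordinary quantifiers freely. In the same cases we obtain a deterministic fully polynomial approximation scheme for the weighted number of isomorphism classes. The main tool is a quantitative form of the Livingstone–Wagner theorem that holds for every permutation group.

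## Introduction

We study the *unlabelled first-order sampling* problem: given a sentence $\Gamma$ and a number $n$, draw an isomorphism class of $n$-element models of $\Gamma$, uniformly or in proportion to its weight. Wang et al. (2022) introduced the labelled problem as a general way to generate combinatorial structures. They solved it for $\mathbf{UFO}^2$, the sentences $\forall x\forall y:\psi(x,y)$ with $\psi$ quantifier-free, together with cardinality constraints and a tree axiom. In many applications, however, the names of the elements carry no information, and labelled sampling underweights a structure by the order of its automorphism group.

For example, suppose we want a network with $m$ edges, a distinguished spanning tree and $k$ marked leaves, with all non-isomorphic outcomes equally likely. These networks are the models of

$$
\begin{aligned}
&\forall x\forall y:\ \neg E(x,x)\wedge(E(x,y)\to E(y,x))\wedge(R(x,y)\to E(x,y))\ \wedge\\
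&\forall x:\ \big(C(x)\to\neg\exists^{\ge2}y:R(x,y)\big)\ \wedge\ \mathsf T_R\ \wedge\ |E|=2m\ \wedge\ |C|=k,
\end{aligned}
$$

where $\mathsf T_R$ says that $R$ is a tree.

Neither standard approach handles such specifications. Lifted samplers rely on exact counts, and no polynomial-time algorithm is known even for counting unlabelled graphs. The classical rejection method for unlabelled graphs relies on almost all graphs being asymmetric. This fails for trees, and it fails for graphs with fewer than about $\frac12n\log n$ edges (Wright 1971). Cardinality constraints can moreover force sparse and dense relations, on sets of very different sizes, to occur in one model.

In this paper we show that the whole language of Wang et al. (2022) can nevertheless be sampled up to isomorphism in expected polynomial time. The tree may be replaced by a function or a bounded-degree graph, and counting quantifiers may be used along it. We allow unrestricted existential quantifiers when the cardinality constraints are unary.

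The proof isolates a canonical *core* in each model. Symmetries outside the core can be very numerous, but we count them exactly. On the core, we prove that a random automorphism has a simple cycle structure.

## Related Work

Wang et al. (2024) extended labelled sampling to $\mathbf C^2$, the two-variable fragment with counting quantifiers, with cardinality constraints. Zou et al. (2026) sample labelled graphs of bounded treewidth with monadic second-order properties. Our axioms and constraints come from labelled counting (Kuusisto and Lutz 2018; Kuželka 2021; van Bremen and Kuželka 2021). Kuželka (2026) reduces exact unlabelled model counting to the labelled counting of model–automorphism pairs.

Sampling an orbit through a pair (object, automorphism) is due to Dixon and Wilf (1983). Wormald (1987) used rejection to avoid exact orbit counts, and applied this to graphs and regular graphs. There are also samplers for trees (Wilf 1981) and other recursively specified classes (Bodirsky et al. 2011). The generic Markov chain for orbit sampling can mix slowly (Goldberg and Jerrum 2002).

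Two works are closest to ours in method. Goldberg and Jerrum (1999) sample unlabelled connected multigraphs with given bounded degrees by separating a nearly asymmetric core from its attached trees. Our Lemma 3 adapts this idea and the first-moment method of Bollobás (1982). Hébert-Johnson and Lokshtanov (2025) sample unlabelled chordal graphs by combining an algorithm parameterised by the number of moved points with a tail bound on that number. Our main loop has the same design. It needs a different parameter, because our automorphisms can typically move a linear number of points.

## Background

### First-Order Logic

We use unary and binary predicates, equality, and the two variables $x,y$. Each predicate has non-negative rational weights $w$ and $\bar w$. The weight $W(\omega)$ of a structure $\omega$ on $[n]$ is the product of $w$ over its true ground atoms and $\bar w$ over its false ones. A *cardinality constraint* $\mathcal C$ is any set of allowed vectors of predicate cardinalities. It is given as a table, which has size polynomial in $n$.

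Fix a binary predicate $R$. The *skeleton* of a structure is the simple graph joining distinct elements that are related by $R$ in at least one direction. A *skeleton axiom* is one of the following:

- $\mathsf T_R$: the relation $R$ is symmetric and irreflexive, and forms a tree.
- $\mathsf F_R$: every element has exactly one $R$-successor.
- $\mathsf D_R$: the skeleton has maximum degree at most a fixed $d$.

Under each axiom there is a constant $d$ such that, for all sets $A$ and $B$,

$$\text{at most } |B|+d|A| \text{ skeleton edges join } A \text{ to } B. \tag{1}$$

A *guarded quantifier* has the form $\exists^{\ge k}y:((R(x,y)\vee R(y,x))\wedge\varphi)$, possibly with $x$ and $y$ exchanged. The fragment $\mathbf{UFO}^2[R]$ consists of the sentences $\forall x\forall y:\psi$ in which all quantifiers of $\psi$ are guarded. These may be nested and negated. The fragment $\mathbf{FO}^2[R]$ allows ordinary and guarded quantifiers anywhere.

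### Permutations

A *cycle* is always a cycle of a permutation; cycles in graphs are called *circuits*. If a cycle type $\lambda$ has $c_r$ cycles of length $r$, its *complexity* is

$$h(\lambda)=\prod_{r:\,c_r>0}(r+1)(c_r+1).$$

We write $h(g|A)$ for the complexity of a permutation $g$ on an invariant set $A$. It is monotone in $A$, and $h(g|A\cup B)\le h(g|A)\,h(g|B)$. If $g$ has $q$ distinct cycle lengths on $A$, then

$$h(g|A)\le(|A|+1)^{2q},\qquad q\le\sqrt{2|A|}. \tag{2}$$

Since $\sum_\lambda h(\lambda)^{-2}\le\prod_r(1+(r+1)^{-2})<\infty$, only $O(H^2)$ cycle types have complexity at most $H$. They can be listed in time polynomial in $H$.

## Problem Statement

**Definition 1.** *Let $U$ be the sum of $W(\omega)$ over one representative $\omega$ of each isomorphism class of models on $[n]$. An* unlabelled sampler *reports failure if $U=0$. Otherwise it outputs a model that lies in the class of $\omega$ with probability exactly $W(\omega)/U$.*

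Isomorphism refers to the full vocabulary.

**Theorem 1.** *Fix a sentence $\Gamma$, its weights and one skeleton axiom $\mathcal A$. Suppose that either*

*(a) $\Gamma\in\mathbf{UFO}^2[R]$ and $\mathcal C$ is an arbitrary cardinality constraint, or*

*(b) $\Gamma\in\mathbf{FO}^2[R]$ and $\mathcal C$ concerns only unary predicates.*

*Then $\Gamma\wedge\mathcal A\wedge\mathcal C$ has an unlabelled sampler that takes $n$ and $\mathcal C$ as input and runs in expected time polynomial in $n$. Moreover, a number in $[(1-\varepsilon)U,U]$ can be computed deterministically in time polynomial in $n$ and $1/\varepsilon$.*

Sentences without an axiom are included: take a fresh, empty $R$ and the axiom $\mathsf D_R$. From now on $n\ge2$, and constants may depend on the fixed data but not on $n$ or $\mathcal C$.

## Domain-Liftability Under Unlabelled Sampling

### Normal Form

As in Wang et al. (2022), the *U-type* of an element records the atoms that involve it alone. The *B-type* of an ordered pair of distinct elements records the atoms that involve both. Write $V_\sigma$ for the set of elements of U-type $\sigma$, and $n_\sigma$ for its size.

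The *exact tally* of an element $v$ gives, for each B-type $\rho$ and U-type $\tau$, the number of $v'\in V_\tau\setminus\{v\}$ such that $(v,v')$ has B-type $\rho$. The *tally* is obtained by truncating these numbers at a sufficiently large constant.

Working from the inside out, replace each quantified subformula by a fresh unary predicate with neutral weights, and add its definition. In case (a), leave the outer $\forall x\forall y$ in place. Each model has a unique expansion, so weights and isomorphisms are preserved.

Each definition is a condition on the U-type and tally of an element. So are $\mathsf F_R$ and $\mathsf D_R$. An ordinary existential formula that is false merely forbids certain types. After discarding types of weight zero, we are left with the following conditions, besides $\mathcal C$ and possibly $\mathsf T_R$:

1. a list of permitted U-types, and of permitted B-types between each two U-types;
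2. for each U-type, a condition on the tally entries that count skeleton edges;
3. in case (b) only, for each U-type, *witness conditions* saying that at least one of certain tally entries is non-zero.

The *colour* of a pair is its triple (U-type, B-type, U-type), up to reversal. A colour is *directed* if its two U-types are equal and its B-type is not symmetric. A pair of directed colour also has one of two orientations. Let $K$ be the number of colours.

The *profile* of a model lists the numbers $n_\sigma$ and the number of pairs of each colour. It determines the weight and all predicate cardinalities. There are polynomially many profiles.

### The Core

The *block* $\{\sigma,\tau\}$ consists of the non-skeleton pairs whose U-types are $\sigma$ and $\tau$. We always name the types so that $n_\sigma\le n_\tau$, and we break all ties by a fixed order. In each non-empty block, pick a most frequent colour. If it is not directed, call it the *background*. Otherwise the block has no background.

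For each non-background colour $c$ of the block, let $F_c$ be the set of elements of $V_\sigma$ that lie in a pair of colour $c$. Let $F_0$ be the union of all the sets $F_c$. Two facts follow directly:

- Given the profile, membership in $F_0$ depends only on the U-type and tally.
- Every non-skeleton pair of elements outside $F_0$ has the background colour of its block.

Under $\mathsf D_R$, delete $F_0$ from the skeleton and take the 2-core, that is, the largest subgraph of minimum degree at least two. Its vertices of degree at least three are the *junctions*, and they form the set $F_1$. Under the other two axioms, put $F_1=\emptyset$.

The *core* is $F=F_0\cup F_1$. It is invariant under all automorphisms.

### Main Algorithm

Every isomorphism class gives exactly $n!$ pairs $(\omega,g)$ with $\omega$ in the class and $g\in\operatorname{Aut}(\omega)$. It therefore suffices to sample such a pair with probability

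$$\mathbb P[\omega,g]=\frac{W(\omega)}{n!\,U}. \tag{3}$$

The next two sections prove the following propositions.

**Proposition 1.** *For every integer $a\ge1$ there is an integer $b$ such that $\mathbb E[h(g|F)^a]\le n^b$ under (3), whenever $U>0$.*

**Proposition 2.** *Given a profile and a cycle type $\lambda$, consider the pairs $(\omega,g)$ in which $\omega$ has that profile and $g$ has cycle type $\lambda$ on the core. They can be counted in time $(n\,h(\lambda))^{O(1)}$, and sampled uniformly in expected time of the same order.*

Let $Z_j$ be the sum of $W(\omega)/n!$ over the pairs with $2^j\le h(g|F)<2^{j+1}$, so that $U=\sum_jZ_j$. List the allowed profiles and the relevant cycle types, and apply Proposition 2. For some integer $\eta$, this computes $Z_j$ in time $O((n2^j)^\eta)$. It also samples one of these pairs, in proportion to its weight, in expected time of that order. Set $a=\eta+1$ and take $b$ from Proposition 1.

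**Algorithm 1: Unlabelled Sampler**

1. Compute $\hat U=\sum_{j:\,2^j\le2n^b}Z_j$. If $\hat U=0$, report failure.
2. Draw $j\ge0$ with probability $(1-2^{-a})2^{-aj}$, and compute $Z_j$.
3. With probability $2^{aj}Z_j/(2n^b\hat U)$, sample a pair $(\omega,g)$ counted by $Z_j$ and return $\omega$. Otherwise go to step 2.

*Proof of Theorem 1.* Markov's inequality gives

$$\sum_{i\ge j}Z_i\le n^b2^{-aj}U. \tag{4}$$

Hence the terms with $2^j\le n^b/\varepsilon$ sum to at least $(1-\varepsilon)U$. This is the approximation scheme. In particular $U/2\le\hat U\le U$, so step 1 fails exactly when $U=0$. By (4), the probability in step 3 is at most one.

A round accepts $j$ with probability proportional to $Z_j$, so the sampled pair has distribution (3). A round succeeds with probability at least $1/(4n^b)$. Its expected cost is $O(\sum_j2^{-aj}(n2^j)^\eta)=O(n^\eta)$. The total expected time is polynomial by Wald's identity. All probabilities are rational, so they can be realised exactly with fair random bits. □

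## Complexity of the Core

This section proves Proposition 1. We start with a statement about permutation groups, which will let us treat one sparse colour while knowing nothing about the rest of the model.

### Growth of Orbit Numbers

Let a finite group $G$ act on a set that is partitioned into $D$ *cells* of a common size $\kappa\in\{1,2\}$, and suppose that $G$ permutes the cells. A *$j$-selection* is a set of $j$ points lying in distinct cells. Let $u_j$ be the number of orbits of $j$-selections.

For $\kappa=1$, Livingstone and Wagner (1965) proved that $u_j$ is non-decreasing up to $D/2$. We show that if $u_m$ is large, then the sequence is still growing quickly when it reaches $m$, up to a factor of $D$.

**Theorem 2.** *Let $1\le m\le D/2$ and $t\ge120$. If $u_m\ge t^{3m}$, then for all $0\le\ell\le m$,*

$$u_{m-\ell}\le D\,t^{-\ell/2}\,u_m .$$

*Proof.* We first show that $u_j\le u_m$ for $j\le m$, by the standard commutator argument (see Proctor 1982). Let $L$ be the linear map that sends a selection to the sum of its one-point extensions. Operators on different cells commute, so $L^\top L-LL^\top$ is a sum of one term per cell. An empty cell contributes $\kappa$. An occupied cell contributes minus the all-ones $\kappa\times\kappa$ matrix. On $j$-selections, all eigenvalues are thus at least $\kappa(D-2j)$. So $L$ is injective there when $j<D/2$. It maps $G$-invariant vectors to $G$-invariant vectors, which gives $u_j\le u_{j+1}$.

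This proves the theorem when $t^\ell\le D$. Assume now that $t^\ell>D$.

By Burnside's lemma, there are $|G|\,u_{m-\ell}$ pairs $(g,E)$ in which $g$ fixes the $(m-\ell)$-selection $E$. Call a cycle of $g$ on the cells *usable* if some $g$-invariant selection occupies exactly that cycle. There are then $\kappa$ such selections. Let $N_r$ be the number of usable cycles of length $r$, and let $x_r$ be the number of these that $E$ occupies. Put $j_r=\lfloor\ell/r\rfloor$. For $r\le\ell$, call the pair *$r$-extendable* if

$$N_r\ge2t^r(x_r+j_r).$$

*Extendable pairs.* Fix $r$, and extend each $r$-extendable pair by occupying $j_r$ more cycles of length $r$. There are at least $\binom{N_r-x_r}{j_r}$ ways to do so. Each result arises from at most $\binom{x_r+j_r}{j_r}$ pairs, all with the same $N_r$ and $x_r$. The ratio of these two numbers is at least

$$\Big(\frac{N_r-x_r-j_r}{x_r+j_r}\Big)^{j_r}\ge t^{rj_r}\ge t^{\ell/2}.$$

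The results have size $m-\ell+rj_r\le m$, so there are at most $|G|u_m$ of them. Hence at most $t^{-\ell/2}|G|u_m$ pairs are $r$-extendable.

*The other pairs.* If a pair is not $r$-extendable for any $r\le\ell$, then $N_r\le2t^r(x_r+j_r)$ whenever $x_r>0$. For $r>\ell$ this holds because $N_r\le D<t^\ell$. For fixed $g$ and $(x_r)$, the number of such pairs is therefore at most

$$\prod_{r:\,x_r>0}2^{x_r}\binom{N_r}{x_r}\le\prod_{r:\,x_r>0}(4e\,t^r)^{x_r}\Big(1+\frac{j_r}{x_r}\Big)^{x_r}.$$

We have $(1+j_r/x_r)^{x_r}\le2^{rx_r}\exp(j_r2^{-r})$. Also $\sum_r rx_r\le m$ and $\sum_r j_r2^{-r}\le m$. So the product is at most $(8e^2t)^m$. There are at most $2^m$ vectors $(x_r)$. Each $g$ thus lies in at most

$$(16e^2t)^m\le t^{2m}\le t^{-m}u_m$$

of these pairs.

Adding the two bounds gives $u_{m-\ell}\le(\ell+1)t^{-\ell/2}u_m$, and $\ell+1\le D$. □

In the three lemmas that follow, $a$ is an arbitrary fixed positive integer and $n$ is sufficiently large. Put $s_0=(\log n)^{3/2}$. By (2), an invariant set of size at most $2s_0$ has complexity $n^{o(1)}$.

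### Dense Blocks

The *frame* of a block is the model with the B-types in that block erased. A *filling* assigns these B-types again.

**Lemma 1.** *Condition (3) on the frame of a block with $n_\sigma\ge s_0$, and possibly on the profile. Let $\mathcal V$ be the set of fillings that remain possible. Suppose their weights are proportional to a product measure $\mu$ under which every B-type on every pair has probability at most $1-n_\sigma^{-1/4}$. Then*

$$\mathbb E[h(g|V_\sigma)^a]\le2(n+1)^{2a}/\mu(\mathcal V).$$

*Proof.* Let $\gamma$ be a permutation of $V_\sigma\cup V_\tau$ induced by an automorphism of the frame. All such $\gamma$ have equally many extensions to automorphisms of the frame. Comparing $\gamma$ with the identity gives

$$\mathbb P[g\text{ induces }\gamma]\le\mu(\gamma\text{ fixes the filling})/\mu(\mathcal V).$$

Suppose that $\gamma$ moves $z\ge2$ elements. We claim that it moves at least $zn_\sigma/8$ pairs of the block.

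If $\sigma\ne\tau$, one class contains $z'\ge\max(2,z/2)$ moved elements, and the other has size $n'\ge n_\sigma$. By (1), at least $z'n'-n'-dz'\ge z'n'/4$ pairs of the block are moved.

If $\sigma=\tau$, at least $z(n_\sigma-1-z/2)$ pairs within $V_\sigma$ are moved, and at most $n_\sigma+dz$ of them are skeleton edges. The difference is at least $z(n_\sigma/4-1-d)$ when $z\le n_\sigma/2$, and at least $z(n_\sigma/2-3-d)$ otherwise. This proves the claim.

In a filling fixed by $\gamma$, one pair in each cycle of pairs determines the others. So $\gamma$ fixes the filling with $\mu$-probability at most $\exp(-zn_\sigma^{3/4}/16)$. At most $n^{2z}$ permutations move $z$ elements, and each has complexity at most $(n+1)^{2z+2}$. Therefore

$$\mathbb E[h(g|V_\sigma)^a]\le\frac{(n+1)^{2a}}{\mu(\mathcal V)}\sum_{z\ge0}\Big((n+1)^{2a+2}e^{-n_\sigma^{3/4}/16}\Big)^z .$$

The sum is at most $2$, since $n_\sigma^{3/4}\ge(\log n)^{9/8}$. □

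### Sparse Colours

**Lemma 2.** *In case (a), condition (3) on the profile. Let $c$ be a non-background colour with $m$ pairs, in a block that has a background. Put $s=\min(m,n_\sigma)$. If $s\ge s_0$ and $m\le n_\sigma n_\tau s^{-1/4}$, then $\mathbb E[h(g|F_c)^a]\le n^{O(1)}$.*

*Proof.* Recolour the pairs of colour $c$ with the background, and condition also on the resulting structure. Let $G$ be its automorphism group. Its background pairs in the block will be the cells, with two points per cell if $c$ is directed and one otherwise. By (1), their number $D$ is at least $n_\sigma n_\tau/(4K)$. In particular $m\le D/2$.

There are no witness conditions, so every $m$-selection $E$ gives a model with the prescribed profile. Thus $(g,E)$ is uniform among the $|G|u_m$ pairs in which $g\in G$ fixes $E$.

*Step 1: $u_m\ge s^{m/5}$.* Put

$$y=ms^{1/4},\qquad\alpha=\min(n_\sigma,\lceil\sqrt y\,\rceil),\qquad\beta=\lceil y/\alpha\rceil\le n_\tau .$$

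By averaging, there are sets $A\subseteq V_\sigma$ and $B\subseteq V_\tau$, of sizes $\alpha$ and $\beta$, such that $A\cup B$ contains at least $y/(4K)$ cells. At least $(s^{1/4}/4K)^m$ sets of $m$ cells lie inside $A\cup B$. Two of them in the same $G$-orbit differ by a permutation of $A\cup B$. So each orbit contains at most $(\alpha+\beta)!$ of them.

Since $s\le m$ and $s\le n_\sigma$, we have $\alpha+\beta\le2m^{5/8}+2+ms^{-3/4}$. Also $\alpha+\beta\le\min(5m,2n)$. Hence

$$\log\big((\alpha+\beta)!\big)\le(2m^{5/8}+2)\log(5m)+ms^{-3/4}\log(2n)=o(m).$$

This proves $u_m\ge s^{m/5}$, so Theorem 2 applies with $t=s^{1/15}$.

*Step 2: there are few cycle lengths.* Put $j=120(4a+1)$. Suppose that $g$ has exactly $q\ge4j$ distinct cycle lengths on $F_c$. Then at least $2j$ of its cycles on $F_c$ are longer than $q/2$.

An orbit of $g$ on pairs meets at most two cycles, and its size is at least half the length of either. So $E$ contains $j$ distinct orbits, each of size at least $q/4$. Delete them. This leaves a pair $(g,E')$ with $|E'|=m-\ell$ for some $\ell\ge jq/4$. Each $(g,E')$ arises at most $(2D)^j$ times, since an orbit is determined by one of its points. As $2D\le n^2$, Theorem 2 gives

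$$\mathbb P[q\text{ lengths}]\le(2D)^j\sum_{\ell\ge jq/4}\frac{u_{m-\ell}}{u_m}\le n^{2j+4}\,s^{-(4a+1)q}.$$

Since $|F_c|\le2s$, (2) gives $h(g|F_c)\le s^{4q}$. Separating the values $q<4j$, we obtain

$$\mathbb E[h(g|F_c)^a]\le n^{16aj}+n^{2j+4}\sum_{q\ge1}s^{-q}. \qquad\square$$

### Junctions

**Lemma 3.** *Under $\mathsf D_R$, we have $\mathbb E[h(g|F_1)^a]=O(n^a)$.*

*Proof.* A *link* is a path of the 2-core that joins two junctions, possibly equal, and has no junction in its interior. Read from one end, its *kind* records its length truncated at three, and the U-types and B-types on its first and last edges.

Give each junction one *slot* for each link end at it, labelled with the kind read from that end. The links form a perfect matching of the slots that pairs each kind with its reverse. We consider only matchings with this property. A kind and its reverse form a *class*, and class $i$ has $m_i$ links. There are $O(1)$ classes. A *defect* is a loop of length one or two, or a pair of parallel links of length one. A matching is *simple* if it has no defect.

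We may *rewire* the model as follows. Choose any simple matching, distribute the existing link interiors among the matched pairs of the right kind, and give vacated pairs the background colour. Every element keeps its exact tally. So the result is a model with the same profile and the same sets $F_0$ and $F_1$.

Condition on the set of models obtainable in this way. A uniform model from this set, with its slots numbered at random, gives a uniform simple matching $M$. The automorphisms that fix all junctions and link interiors pointwise form the same group for every model in the set. The quotient of $\operatorname{Aut}(\omega)$ by this group embeds in $\operatorname{Aut}(M)$, the group of slot permutations that preserve $M$, the kinds, and the grouping into junctions. The conditional expectation is therefore at most

$$\mathbb E_M\sum_{\gamma\in\operatorname{Aut}(M)}h(\gamma|F_1)^a. \tag{5}$$

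*Step 1: a uniform matching is simple with probability $\Omega(1)$.* We use switchings (cf. McKay and Wormald 1990). With probability $\Omega(1)$, all classes smaller than a large constant agree with one fixed simple matching. Condition on this, and let $M_x$ be the number of matchings with $x$ defects. Every defect now involves a link in a large class $i$.

Exchange ends between this link and another link of its class that has no endpoint equal or adjacent to its own. There are at least $m_i/2$ choices, and each lowers $x$ by between $1$ and $O(1)$. Give each such switching weight $1/m_i$. The total weight leaving a matching is $\Omega(x)$. The total weight entering a matching is $O(1)$, because the two new links have endpoints that are equal or adjacent. Thus

$$xM_x\le O(1)\sum_{x-O(1)\le x'<x}M_{x'},$$

which gives $\sum_xM_x=O(M_0)$. At the cost of a constant factor, we may now let $M$ in (5) be uniform among all matchings.

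*Step 2: the first moment.* The slots moved by $\gamma$ form a set $T$ that is a union of links. Suppose it has $z\ge1$ links, $z_i$ of them in class $i$. Below, $C$ denotes varying constants.

A junction that meets $T$ has at least two slots in $T$. In a multigraph of minimum degree at least two, the vertices can be assigned distinct incident edges. So the junctions meeting $T$ can be specified by at most $z_i$ slots from each class $i$. There are therefore at most $C^z\prod_i(m_i/z_i)^{z_i}$ possible sets $T$. A given matching of $T$ lies in $M$ with probability at most $\prod_i(e/m_i)^{z_i}$. The product of these two bounds is at most $C^zz^{-z}$.

Now fix $T$. Let $j$ be the sum of $r-1$ over the cycles of $\gamma$ on the junctions, where $r$ is the length of the cycle. Let $o$ be the number of cycles of $\gamma$ on $T$. At most $C^zz^j$ permutations $\gamma$ have a given value of $j$. Each preserves at most $2^o(2z)^{o/2}$ matchings of $T$, because a cycle is either matched to itself in a unique way or matched to another cycle.

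We claim that $j+o/2\le5z/6$. A cycle of $r\ge2$ junctions with $k\ge3$ slots each contributes at most $r-1+k/2\le\frac56\cdot\frac{rk}2$ to the left side, and $rk/2$ to $z$. A cycle of $r\ge2$ slots at a fixed junction contributes $\frac12\le\frac56\cdot\frac r2$ to the left side, and $r/2$ to $z$. This proves the claim.

The expected number of automorphisms whose moved slots form $z$ links is thus at most $C^zz^{-z/6}$. Each has $h(\gamma|F_1)\le2(n+1)4^z$. Summing over $z$ and adding the identity bounds (5) by $O(n^a)$. □

*Proof of Proposition 1.* Small $n$ can be absorbed into $b$. The core is a union of at most $K+1$ sets $A$, namely $F_1$ and the sets $F_c$. So $h(g|F)^a\le\sum_Ah(g|A)^{a(K+1)}$, and it suffices to bound every fixed moment for each of these sets. Lemma 3 handles $F_1$.

*The sets $F_c$ in case (a).* Condition on the profile. Let $c$ have $m$ pairs, and put $s=\min(m,n_\sigma)$. If $s<s_0$, then $|F_c|\le2s_0$ and we are done. If Lemma 2 applies, we are also done.

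In the remaining case, either $m>n_\sigma n_\tau s^{-1/4}$ or the block has no background. Let $\mu$ colour the pairs independently with the frequencies given by the profile, and orient them uniformly. Every B-type has probability at most $\max(1/2,\,1-s^{-1/4})\le1-n_\sigma^{-1/4}$. The set $\mathcal V$ consists of all fillings with the prescribed colour counts, and $\mu$ is constant on it. These counts are a mode of the multinomial distribution, so $\mu(\mathcal V)\ge(n^2+1)^{-K}$. Now apply Lemma 1 and use $F_c\subseteq V_\sigma$.

*The sets $F_c$ in case (b).* Condition on the frame only. If the block permits at most one B-type, then $F_c$ is empty. If $n_\sigma<s_0$, then $F_c$ is small. Otherwise let $\mu$ choose each B-type independently, in proportion to its weight. The constraint $\mathcal C$ does not depend on the filling, so $\mathcal V$ consists of the fillings that satisfy the witness conditions. By Lemma 1, it suffices to show that $\mu(\mathcal V)=\Omega(1)$.

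Fix a filling $E_0\in\mathcal V$. Call an element of $V_\sigma\cup V_\tau$ *exceptional* if it lies in fewer than $n_\sigma/3$ pairs of the block. Two exceptional elements of the same U-type would violate (1), so there are at most two in all.

With probability $\Omega(1)$, the filling agrees with $E_0$ on $O(1)$ pairs that witness all the non-zero tally entries of the exceptional elements in this block. With probability $1-ne^{-\Omega(n_\sigma)}=1-o(1)$, every other element sees every B-type available to it in the block. When both events occur, every tally entry that is non-zero under $E_0$ remains non-zero, so the filling lies in $\mathcal V$. □

## Counting with a Given Core

*Proof of Proposition 2.* By symmetry, we may fix the set $F$ and the permutation of type $\lambda$ on it. At the end we multiply the count by the number of such choices, or relabel the sample at random. Elements and cycles outside $F$ are called *outer*. We describe a procedure that generates the required pairs, and then count its runs.

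**Words.** Between two cycles of lengths $r$ and $r'$, the pairs fall into $\gcd(r,r')$ orbits. An invariant assignment of B-types is therefore a word of that length. Each letter adds $r'/\gcd(r,r')$ to a tally entry in the first cycle, and $r/\gcd(r,r')$ to an entry in the second. Within one cycle of length $r$, an assignment is a word of length $\lfloor r/2\rfloor$, whose last letter must be symmetric if $r$ is even. The number of words with given letter counts is computed from multinomial coefficients.

**Boards.** A *board* gives each core cycle a label from a fixed finite set. The label holds its U-type, its tally so far, whether it belongs to $F_0$ or $F_1$, and a bounded amount of further information described below. We sum over all initial choices of U-types and memberships.

The *histogram* of a board counts the cycles of each length and label. There are at most $\prod_r(c_r+1)^{O(1)}\le h(\lambda)^{O(1)}$ histograms.

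In a *sweep*, one cycle chooses its words with all core cycles that carry certain labels, and the board is updated. Classify sweeps by the number of cycles of each length that pass from each label to each other label. There are $h(\lambda)^{O(1)}$ classes. Within one class, consider the sweeps with a given effect on the profile and on the exact tally of the sweeping cycle. Their number is a product of multinomial coefficients, times a coefficient in a product of word-counting polynomials in $O(1)$ variables. It depends on the initial board only through its histogram, and it is computable in time $(n\,h(\lambda))^{O(1)}$.

**Branches.** A *branch* consists of an outer cycle and the outer cycles that hang below it in the skeleton. Suppose we are given the length $r$ and U-type of its top cycle, and its skeleton edges to outer elements that do not hang below it. We generate the branch in three steps.

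1. The top cycle sweeps the whole core.
2. It receives a set of child branches, generated recursively. The top cycle of each child has length divisible by $r$. It is attached by one of the $r$ equivariant maps, with a chosen skeleton B-type.
3. All its remaining pairs get the background colour. Their numbers follow from the class sizes and the exact tally so far. We check that the required backgrounds exist, and that the final tally is accepted and does not indicate membership in $F_0$.

We also need a fact about trees. Every automorphism of a finite tree either fixes a vertex or reverses a unique edge, and never does both. Call such a vertex or edge a *root*. The parent map towards a root commutes with the automorphism. Conversely, attaching cycles by equivariant maps, starting from a root, always produces an invariant tree.

**The tree axiom.** Each core cycle has a status: *unseen*, *waiting*, *current* or *done*. Start from a root, which is a cycle of length one, or of length two with a skeleton edge inside. An outer root starts a branch. A core root becomes waiting. All other core cycles start unseen.

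While some core cycle is waiting, make one of them current. It chooses its inner word and sweeps the other core cycles that are not done. It then receives a set of child branches and becomes done.

Apart from the root edge, a word contains a skeleton letter only in the following two situations. In both, it contains exactly one, and the length of the parent divides that of the child.

- The sweeping cycle adopts an unseen core cycle as its child. That cycle becomes waiting.
- The sweeping cycle is the top of a child branch of the current cycle, and the letter attaches it to that cycle.

At the end, all core cycles must be done. This generates each pair exactly once for each choice of root. If $g$ has $f$ fixed points, we give the run weight $1/\max(1,f)$.

**The function and degree axioms.** These are tally conditions, so words may contain any permitted letters. First, each core cycle in turn chooses its inner word and sweeps the core cycles not yet handled. Then we generate the outer elements as a set of *clusters*. A cluster is a $g$-orbit of, say, $r$ connected components of the skeleton on the outer elements. Each such component has at most one circuit.

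If the components are trees, take a root of $g^r$ in one of them. Its orbit is a cycle of length $r$, or a cycle of length $2r$ with skeleton edges between opposite elements. The cluster is a branch with this top cycle. We give it weight $1/\max(1,f)$, where $f$ is its number of cycles of length $r$.

If the components have circuits of length $\nu$, choose one of the $2r\nu$ directed edges on these circuits. This identifies the circuits with $[r]\times\mathbb Z_\nu$, on which $g$ is determined by the dihedral symmetry $g^r$. There are polynomially many such templates. In a template, each cycle of $g$ meets at most two orbits of edges, so the cycles are arranged in a path or a ring. We go along it, choosing U-types and B-types and generating a branch at each cycle. An edge orbit reversed by a power of $g$ must get a symmetric B-type. Only the types on the first and the latest edge orbit need to be remembered. We give the cluster weight $1/(2r\nu)$.

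Under $\mathsf D_R$, we must also ensure that $F_1$ is exactly the set of junctions. This holds if and only if both of the following are true:

- Each outer component is either a tree with at most two edges to $F_1$, or has one circuit and no edge to $F_1$.
- Each element of $F_1$ has at least three skeleton edges that lead to $F_1$ or to an outer tree with exactly two edges to $F_1$.

Each cluster declares its number of edges to $F_1$ per component, and we check this against its total. The second condition needs one counter, truncated at three, in each label.

**Counting the runs.** In every case, we finish with two checks. The tallies of the core cycles must be accepted and must agree with their declared membership in $F_0$. The counts of U-types and of non-background colours, including skeleton colours, must match the profile. The background counts then match automatically. Every required pair has now been generated with total weight one, and no other pair has been generated.

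To avoid ordering the members of a set of branches or clusters, always generate next the member that contains the least remaining element. Binomial coefficients count the ways to distribute the elements. When a core cycle must be selected, take an eligible one with the least (length, label), breaking ties by its least element. By induction, the total weight of the runs of any stage depends on the initial board only through its histogram.

We tabulate these totals. An entry is indexed by the stage, the initial and final histograms, and $O(1)$ integers of size at most $n^2$. The integers record lengths, types, the position in a template, exact tallies, the number of elements used, and the contributions to the counts above. Each entry is a sum of $(n\,h(\lambda))^{O(1)}$ products of sweep counts, elementary coefficients, and entries for smaller stages. All numbers are rationals with polynomially many bits. This gives the count within the stated time.

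To sample, retrace the tables and choose each term in proportion to its value. Within a class of sweeps, choose the cycles and the words uniformly among those with the selected effect. □

## Applications

### Sampling Combinatorial Structures

Theorem 1(a) gives exactly uniform samplers, running in expected polynomial time, for the isomorphism classes of the following structures. The numbers $n$, $m$ and $k$ are arbitrary inputs.

- Graphs, digraphs and properly two-coloured graphs with $n$ vertices and $m$ edges. Even for graphs, we know of no earlier sampler that covers every $m$.
- The properly two-coloured trees with $k$ red vertices considered by Wang et al. (2022), and the networks in our introduction.
- Cubic graphs with a distinguished independent set of size $k$.
- A function on $n$ points, or a fixed number of permutations, together with a graph with $m$ edges on the same points.

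### Sampling from MLNs

The usual reduction from a Markov logic network to a weighted sentence adds only predicates that are defined by formulas. It therefore preserves isomorphism classes. Theorem 1(a) thus samples unlabelled worlds, in proportion to their weight, from any fixed network whose formulas are quantifier-free, use two variables and have rational multiplicative weights. Cardinality constraints and one skeleton axiom may be added.

## Discussion and Conclusion

We showed that $\mathbf{UFO}^2$ with cardinality constraints and one tree, function or degree axiom can be sampled exactly up to isomorphism in expected polynomial time. The sampler never needs the exact number of isomorphism classes, and it does not require typical models to be asymmetric. The exponents in our analysis are very large, so the result establishes tractability and does not yet give a practical algorithm.

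Theorem 1 stops short of all of $\mathbf C^2$ with cardinality constraints, for which labelled sampling is known. It does not combine unguarded existential quantifiers with constraints on binary predicates, and it does not cover two unrestricted functions. In those settings the junctions can have unbounded degree, and Lemma 3 no longer applies. Extending the result to them remains open.
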